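\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\title{Doubly Stochastic Block Elimination and the Query Complexity of Sparse Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many entries of an $n\times n$ zero-sum game must be read to compute an exact equilibrium when the equilibria use at most $k$ rows and $k$ columns. The known bounds are $\Omega(nk)$ and $O(nk^5\operatorname{polylog}n)$. We show that the answer is $\min\{nk^2,n^2\}$ up to one logarithmic factor. The upper bound comes from a doubly stochastic method, which samples a block of rows together with a block of columns in each iteration and finds all equilibria with $O(nk^2\log(en/k))$ expected queries. The lower bound holds for adaptive randomized algorithms, even when the equilibrium is unique. Deterministic algorithms need $\Omega(n^{2-1/k})$ queries. The randomized bounds extend to strongly convex-concave bilinear problems whose primal and dual solutions are both sparse.
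\end{abstract}

\section{Introduction}
This paper concerns the exact solution of \emph{bilinear saddle-point} problems
\begin{equation}\label{eq:sp}
\min_{x\in X}\max_{y\in Y}\left\{L(x,y)\equiv g(x)+y^TAx-h(y)\right\}.
\end{equation}
The sets $X\subseteq\R^p$ and $Y\subseteq\R^n$ and the functions $g:X\to\R$ and $h:Y\to\R$ are known. The matrix $A\in\R^{n\times p}$ is unknown, and a \emph{query} reveals one of its entries. Queries may be adaptive, and they are the only cost we count.

A \emph{line} is a row or a column of $A$. The \emph{support} of $z=(x,y)$, written $\supp(z)$, consists of the rows $i$ with $y_i\ne0$ and the columns $j$ with $x_j\ne0$. For feasible $z=(x,y)$ and $z'=(x',y')$, define
\begin{equation}\label{eq:gap}
\Gamma(z,z')\equiv L(x',y)-L(x,y'),\qquad\text{so that}\qquad\Gamma(z,z')=-\Gamma(z',z).
\end{equation}
The pair $z$ is a saddle point exactly when $\Gamma(z,z')\ge0$ for all feasible $z'$. We call it \emph{regular} if, in addition, $\Gamma(z,z')>0$ whenever $\supp(z')\not\subseteq\supp(z)$. By \eqref{eq:gap}, the support of a regular saddle point contains the support of every other saddle point.

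\begin{assumption}\label{as:sparse}
Problem \eqref{eq:sp} has a regular saddle point $z^\star$ whose support has at most $m$ rows and at most $q$ columns, where $1\le m\le n$ and $1\le q\le p$.
\end{assumption}

Regularity is automatic in two standard cases.
\begin{itemize}
\item \textit{Matrix games}, where $X$ and $Y$ are probability simplices and $g=h=0$. By strict complementarity \citep{GT56}, a game of value $v$ has an equilibrium $(x,y)$ such that $(Ax)_i<v$ if and only if $y_i=0$, and $(A^Ty)_j>v$ if and only if $x_j=0$. This equilibrium is regular.
\item \textit{Regularized problems}, where $X,Y$ are convex and $g,h$ are strictly convex. At a saddle point $z^\star$, the function $\Gamma(z^\star,\cdot)$ is strictly convex, nonnegative and zero at $z^\star$. It is therefore positive elsewhere, and $z^\star$ is regular.
\end{itemize}

A matrix game is \emph{$k$-sparse} if the supports of all its equilibria together contain at most $k$ rows and $k$ columns. Such a game satisfies Assumption~\ref{as:sparse} with $m=q=k$. For $n\times n$ games, \citet{MBJR} gave a randomized algorithm that finds all equilibria with $O(nk^5\operatorname{polylog}n)$ queries, and proved a lower bound of $\Omega(nk)$. This leaves the exponent of $k$ anywhere between $1$ and $5$. We show that it is $2$. The contributions are as follows.
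\begin{itemize}
\item We give a \emph{doubly stochastic block elimination} (DSBE) method for \eqref{eq:sp}. It finds all equilibria of a $k$-sparse game with $O(nk^2\log(en/k))$ expected queries, without knowing $k$ and without ever returning a wrong answer.
\item We prove that randomized algorithms need $\Omega(\min\{nk^2,n^2\})$ queries, even if the equilibrium is promised to be unique.
\item We prove that deterministic algorithms need $\Omega(n^{2-1/k})$ queries.
\item We extend the two randomized bounds to regularized problems.
\end{itemize}

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$ and use $\mathbf 1$ for an all-ones vector. A \emph{block} is a set of lines with at most $m$ rows and at most $q$ columns. For a block $S$, let $Z(S)$ be the set of feasible pairs with support exactly $S$. There are at most $2^\Phi$ blocks, where
\begin{equation}\label{eq:Phi}
\Phi\equiv m\log_2\frac{en}{m}+q\log_2\frac{ep}{q}.
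\end{equation}

\paragraph{Paper Outline}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:summary} compares it with the new bounds. Section~\ref{sec:method} presents DSBE. Section~\ref{sec:lower} states the lower bounds, Section~\ref{sec:ext} treats regularized problems, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs.

\section{Related Work}\label{sec:related}
An $\epsilon$-equilibrium of a game with bounded entries can be found with $O(n\log n/\epsilon^2)$ queries \citep{GK95}, whereas an exact equilibrium needs $\Omega(n^2)$ queries in general \citep{FS16}. Sparsity helps in the exact problem. A $1$-sparse game is a matrix with a strict saddle entry. This entry can be found deterministically with $O(n)$ queries \citep{BCFSSS91}, and by a randomized algorithm in $O(n)$ time \citep{DHJKW24}. The closest work to ours is that of \citet{MBJR}, who treat general $k$. The idea of searching over subsets of rows and columns, in place of single rows and columns, comes from their paper. We are not aware of a later improvement of either of their bounds.

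Our method shares the idea of two-sided sampling with the doubly stochastic primal-dual coordinate (DSPDC) method of \citet{YLY15}. In each iteration DSPDC samples $m$ dual and $q$ primal coordinates, and its update involves only the corresponding lines of $A$. Its analysis adds a primal and a dual inequality so that the bilinear terms cancel, and thus measures the progress of the two sides jointly. \citet{XL26} extend this scheme beyond strong convexity. We also use a joint measure of progress. Where DSPDC takes proximal and extrapolation steps, we eliminate candidate supports, and we let the sampling distribution adapt. Learning problems that are sparse on both sides have been studied through safe screening \citep{SKHT16} and greedy coordinate selection \citep{LYWDR17}.

The halving argument for DSBE is the familiar analysis of a random pivot in a tournament. It is also related to the protocol of \citet{Y91} for unambiguous certificates.

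The randomized lower bound combines several existing ideas. A table in which one special row points to a marked cell in every other row is the pointer construction of \citet{GPW15}. Hiding a certificate from a randomized algorithm is the theme of cheat sheets \citep{ABK16} and of the separations of \citet{AKK16}. We hide the pointers by packed secret sharing \citep{S79,FY92}. Linear programs can simulate computations \citep{DLR79} and can be embedded in skew-symmetric games \citep{D51}. The new step is to realize the whole construction as a game that has a unique equilibrium with $O(k)$ lines in its support, and in which each of $\Theta(k^2)$ table cells takes $\Omega(n)$ queries to locate.

\section{Summary of Results}\label{sec:summary}
Once the support of a $k$-sparse game is known, its $2k$ lines determine and certify all equilibria. This costs at most $2nk$ queries and suggests two questions.
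\begin{itemize}
\item \emph{How much more does it cost to find a sparse equilibrium than to certify it?}
\item \emph{Is random sampling needed to keep the cost nearly linear in $n$?}
\end{itemize}

Theorems~\ref{thm:game} and~\ref{thm:rand} answer the first question. For $k\le\sqrt n$, finding costs a factor $k$ more, up to a logarithm. At $k=\sqrt n$, a constant fraction of the matrix must already be read, although $O(n^{3/2})$ entries certify the answer.

Theorem~\ref{thm:det} answers the second question. Randomness is unnecessary for $k=1$, but at $k=2$ deterministic algorithms need $\Omega(n^{3/2})$ queries while DSBE needs $O(n\log n)$. Table~\ref{tab:bounds} lists the bounds.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \citet{MBJR} & This paper\\\hline
Randomized upper bound & $O(nk^5\operatorname{polylog}n)$ & $O(\min\{nk^2\log(en/k),n^2\})$\\\hline
Randomized lower bound & $\Omega(nk)$ & $\Omega(\min\{nk^2,n^2\})$\\\hline
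Additional deterministic lower bound & & $\Omega(n^{2-1/k})$\\\hline
\end{tabular}
\caption{Queries needed to solve a $k$-sparse $n\times n$ game exactly. The new upper bound is for finding all equilibria. The new lower bounds hold for finding any one equilibrium.}\label{tab:bounds}
\end{center}
\end{table}

\section{Doubly Stochastic Block Elimination Method}\label{sec:method}
\subsection{Algorithm and Convergence Properties}
DSBE keeps a list of blocks that might equal $\supp(z^\star)$. It samples one of them, reads its lines, and uses these lines to test every block on the list. We say that a block $S$ \emph{resists} a block $T$ if one of the following holds:
\begin{enumerate}
\item[(i)] $T\subsetneq S$;
\item[(ii)] neither block contains the other, and some $z\in Z(S)$ satisfies $\Gamma(z,z')>0$ for all $z'\in Z(T)$.
\end{enumerate}
Expanding \eqref{eq:gap} gives
\begin{equation}\label{eq:expand}
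\Gamma(z,z')=g(x')-g(x)+h(y')-h(y)+y^T(Ax')-x^T(A^Ty').
\end{equation}
If $\supp(z')\subseteq T$, the lines in $T$ determine $Ax'$ and $A^Ty'$, and hence both $\Gamma(\cdot,z')$ and $\Gamma(z',\cdot)$. Steps 5 and 6 of Algorithm~\ref{alg:dsbe} therefore need no further queries.

\begin{algorithm}[t]
\caption{Doubly Stochastic Block Elimination (DSBE) Method}\label{alg:dsbe}
\begin{algorithmic}[1]
\REQUIRE block sizes $m$ and $q$.
\STATE Let $\mathcal C$ be the list of all blocks.
\WHILE{$\mathcal C\ne\emptyset$}
\STATE Draw $T$ uniformly from $\mathcal C$.
\STATE Read the rows and columns in $T$.
\STATE If some $z$ with $\supp(z)\subseteq T$ is a regular saddle point, return $z$.
\STATE Replace $\mathcal C$ by $\{S\in\mathcal C: S\text{ resists }T\}$.
\ENDWHILE
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:sparse}, Algorithm~\ref{alg:dsbe} always returns a regular saddle point. With or without the assumption, its expected number of iterations is at most $\Phi+1$, and for $\delta\in(0,1)$ it performs more than $\lceil\Phi+\log_2(1/\delta)\rceil$ iterations with probability at most $\delta$. Each iteration makes at most $mp+qn$ queries.
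\end{theorem}

\noindent\textbf{Remark 1}
\emph{The theorem bounds queries, not running time. The list can have $n^{\Theta(m)}p^{\Theta(q)}$ members. For matrix games, steps 5 and 6 involve only first-order statements over the reals, so they can be carried out by a finite computation.}

\subsection{Matrix Games with Unknown Support Size}
When $k$ is unknown, run Algorithm~\ref{alg:dsbe} with $m=q=\min\{2^i,n\}$ for $i=0,1,\dots$ until a point is returned. Store all answers so that no entry is queried twice.

\begin{theorem}\label{thm:game}
On every $k$-sparse $n\times n$ game with $k\le n$, this procedure determines the set of all equilibria without error. Its expected number of queries is $O(\min\{nk^2\log(en/k),n^2\})$.
\end{theorem}

Access to both kinds of lines matters. Consider the games
\begin{equation}\label{eq:simple}
A_{i^\star1}=1,\qquad A_{i1}=0\ \ (i\ne i^\star),\qquad A_{ij}=2\ \ (j\ge2),
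\end{equation}
with $i^\star$ uniformly random. The unique equilibrium is row $i^\star$ against column $1$. A method that reads only whole rows must read $\Omega(n)$ of them, at a cost of $\Omega(n^2)$ queries. The games $-A^T$ show the same for a method that reads only whole columns.

\section{Lower Bounds}\label{sec:lower}
\subsection{Randomized Algorithms}
\begin{theorem}\label{thm:rand}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $1\le k\le n$. Suppose a randomized algorithm makes at most $Q$ queries and, on every $k$-sparse $n\times n$ game with a unique equilibrium, outputs that equilibrium with probability at least $2/3$. Then $Q\ge c_0\min\{nk^2,n^2\}$.
\end{theorem}

The hard games encode a table with $B=\Theta(\min\{k,\sqrt n\})$ groups of $\Theta(B)$ cells each. Every group except one contains a marked cell. The exceptional group holds secret shares of the positions of all the marks. Thus $O(B)$ cells certify which group is exceptional, but a small number of shares says nothing about the marks, and finding the group takes $\Omega(B^2)$ cells. Each cell is stored at a random place in a line of $A$, so locating it takes $\Omega(n)$ queries. The equilibrium of the game selects the exceptional group, decodes its shares and follows the resulting pointers, all with $O(B)$ lines.

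\subsection{Deterministic Algorithms}
\begin{theorem}\label{thm:det}
Let $n\ge4$ and $1\le k\le n$. A deterministic algorithm that outputs an equilibrium of every $k$-sparse $n\times n$ game makes more than $n^{2-1/k}/16$ queries on some such game.
\end{theorem}

In particular, the deterministic complexity is $\Theta(n^2)$ as soon as $k\ge\log_2n$.

\section{Extension to Regularized Problems}\label{sec:ext}
In regularized empirical risk minimization, the rows of $A$ are data points and the columns are features. An $\ell_1+\ell_2$ regularizer tends to make $x$ sparse, and a smoothed hinge loss tends to make $y$ sparse. Assumption~\ref{as:sparse} then says that the solution has at most $m$ support vectors and $q$ selected features.

\begin{theorem}\label{thm:reg}
(a) Let $X,Y$ be convex and $g,h$ strictly convex. If \eqref{eq:sp} has a saddle point supported on at most $m$ rows and $q$ columns, Algorithm~\ref{alg:dsbe} finds it with at most $(mp+qn)(\Phi+1)$ expected queries.

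(b) Let $k\le n$ both exceed a suitable absolute constant. There is a separable, strongly convex quadratic $g$ such that the following holds for $h=g$ and $X=Y=\R^n_{\ge0}$. Finding the saddle point with probability $2/3$ requires $\Omega(\min\{nk^2,n^2\})$ queries, even if it is promised to be supported on at most $k$ rows and $k$ columns.
\end{theorem}

The bound in (a) involves neither a condition number nor a target accuracy. The instances in (b) have a small strong convexity parameter, so (b) does not restrict algorithms for well-conditioned problems.

\section{Conclusion}\label{sec:conclusion}
Sampling rows and columns together solves a $k$-sparse zero-sum game exactly with $O(nk^2\log(en/k))$ expected queries, and every algorithm needs $\Omega(\min\{nk^2,n^2\})$. This settles the polynomial dependence on $n$ and $k$. We have not determined whether the remaining logarithm is necessary, or whether the upper bound can be attained in time polynomial in both $n$ and $k$.

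\appendix
\section{Complexity Analysis}
\subsection{Some technical lemmas}
The first lemma drives the upper bound.

\begin{lemma}\label{lem:resist}
No block resists itself, and no two blocks resist each other. Under Assumption~\ref{as:sparse}, the block $S^\star=\supp(z^\star)$ resists every block $T$ with $S^\star\not\subseteq T$.
\end{lemma}
\begin{proof}
If $S\subseteq T$, neither (i) nor (ii) holds, so $S$ does not resist $T$. This proves the first sentence for equal or nested blocks. Suppose incomparable blocks $S$ and $T$ resist each other, with witnesses $z\in Z(S)$ and $z'\in Z(T)$. Then $\Gamma(z,z')>0$ and $\Gamma(z',z)>0$, which contradicts \eqref{eq:gap}.

Now let $S^\star\not\subseteq T$. If $T\subseteq S^\star$, then (i) holds. Otherwise the blocks are incomparable, and regularity gives $\Gamma(z^\star,z')>0$ for all $z'\in Z(T)$. This is (ii).
\end{proof}

The second lemma builds games with a prescribed unique equilibrium. A \emph{network} has a finite set of \emph{actions}, partitioned among \emph{agents}. Each agent $\nu$ has a \emph{budget} $u_\nu>0$. A \emph{state} $\xi$ gives each action a nonnegative weight, and the \emph{gains} of the actions are
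\[
G(\xi)=b+W\xi,\qquad W^T=-W.
\]
The state is \emph{strict} if every agent is of one of two kinds.
\begin{itemize}
\item An \emph{idle} agent has weight zero and negative gain on all its actions.
\item An \emph{active} agent $\nu$ has weight $u_\nu$ on one action $\alpha(\nu)$ and zero on the others. The gain of $\alpha(\nu)$ is positive and strictly larger than the gains of its other actions.
\end{itemize}
Let $\pi$ map the agents to a finite set of \emph{slots}. Define a matrix $H$, indexed by slots and actions, by setting $H_{\pi(\nu),\alpha}=1/u_\nu$ for each action $\alpha$ of each agent $\nu$. Its other entries are zero. Put
\begin{equation}\label{eq:embed}
K=\begin{pmatrix}W&-H^T\\H&0\end{pmatrix},\qquad
c=\begin{pmatrix}b\\-\mathbf 1\end{pmatrix},\qquad
A=\begin{pmatrix}K&c\\-c^T&0\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:embed}
Let $\xi$ be a strict state, and let $\pi$ be injective on its active agents. Let $U$ consist of the actions $\alpha(\nu)$ and the slots $\pi(\nu)$ of the active agents.
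\begin{enumerate}
\item[(a)] The principal submatrix $K_{UU}$ is invertible. There is $\eta\ge0$ with support $U$ such that $K\eta+c$ is zero on $U$ and negative elsewhere.
\item[(b)] The game $A$ has a unique equilibrium. The support of each player consists of $U$ and the last index.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the actions and the slots in $U$ by their agents. Then
\[
K_{UU}=\begin{pmatrix}W'&-D\\D&0\end{pmatrix},
\]
where $W'$ is a submatrix of $W$ and $D$ is diagonal with entries $1/u_\nu$. This matrix is invertible.

Set $w_{\pi(\nu)}=u_\nu G_{\alpha(\nu)}(\xi)>0$ for active $\nu$, and set $w=0$ on the other slots. For $\eta=(\xi,w)$ we have
\[
K\eta+c=\left(G(\xi)-H^Tw,\ H\xi-\mathbf 1\right).
\]
At an action $\alpha$ of an active agent $\nu$, the entry is $G_\alpha(\xi)-G_{\alpha(\nu)}(\xi)$. It is zero for $\alpha=\alpha(\nu)$ and negative otherwise. At an action $\alpha$ of an idle agent, the entry is at most $G_\alpha(\xi)<0$. At a slot, the entry is $0$ if the slot belongs to an active agent and $-1$ otherwise. This proves (a).

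Since $A$ is skew-symmetric, the game has value zero, and the optimal strategies of either player are the probability vectors $\zeta'$ with $A\zeta'\le0$. Let $\zeta=(\eta,1)$. By (a), $c^T\eta=\eta^T(K\eta+c)=0$. Hence $A\zeta\le0$, with equality exactly on the support of $\zeta$, and a multiple of $\zeta$ is optimal.

Let $\zeta'=(\eta',\tau)$ be any optimal strategy. Then
\[
0\ge\zeta'^TA\zeta=-\zeta^TA\zeta'\ge0.
\]
Thus $\eta'$ vanishes outside $U$, and $A\zeta'$ vanishes on $U$. These facts give $K_{UU}\eta'_U=-\tau c_U=\tau K_{UU}\eta_U$. By invertibility $\zeta'=\tau\zeta$, which proves (b).
\end{proof}

The third lemma is the standard bound for unstructured search.

\begin{lemma}\label{lem:search}
Let $\theta$ be uniform on a set of size $M$ and independent of the other inputs of a procedure. Suppose the procedure accesses $\theta$ only through tests of the form ``is $\theta=\omega$?''. Then the probability that some test succeeds is at most $2/M$ times the expected number of tests.
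\end{lemma}
\begin{proof}
Fix the other inputs. Let $\omega_1,\dots,\omega_r$ be the distinct values tested, in order, when every answer is negative. The success probability is $r/M$. The value $\omega_i$ is tested with probability at least $1-(i-1)/M$. Since $r\le M$, these probabilities sum to at least $r/2$. Now average over the other inputs.
\end{proof}

\subsection{Upper bounds}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Suppose Assumption~\ref{as:sparse} holds. If the sampled block contains $S^\star$, step 5 returns a regular saddle point. Otherwise $S^\star$ stays on the list by Lemma~\ref{lem:resist}. The sampled block is always removed, so the algorithm terminates, and it cannot report failure.

The rest of the proof does not use the assumption. Regard the list as empty once the algorithm has stopped. Suppose an iteration starts with $M\ge1$ blocks and ends with $M'$. By Lemma~\ref{lem:resist}, at most $\binom M2$ ordered pairs $(S,T)$ from the list have $S$ resisting $T$. Since $T$ is uniform,
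\begin{equation}\label{eq:half}
\E M'\le\frac{M-1}{2}.
\end{equation}
The expected list size after $t$ iterations is therefore at most $2^{\Phi-t}$, and Markov's inequality gives the tail bound.

We claim that, starting from any list of size $M$, the expected number of iterations is at most $\log_2(M+1)$. This is clear for $M=0$. For $M\ge1$ we have $M'<M$. Induction, Jensen's inequality and \eqref{eq:half} bound the expectation by
\[
1+\E\log_2(M'+1)\le1+\log_2\frac{M+1}{2}=\log_2(M+1).
\]
Finally, $\log_2(2^\Phi+1)\le\Phi+1$. By \eqref{eq:expand}, only step 4 makes queries, and it makes at most $mp+qn$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:game}}]
Let $k_i=\min\{2^i,n\}$. By Theorem~\ref{thm:main}, the procedure stops no later than the first stage with $k_i\ge k$. Up to that stage, $k_i\le2k$ and $\sum_ik_i\le4k$. The function $s\log_2(en/s)$ is increasing on $(0,n]$, so $\Phi\le4k\log_2(en/k)$ in each of these stages. The expected number of queries is at most
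\[
\sum_i2nk_i\left(4k\log_2\frac{en}{k}+1\right)\le8nk\left(4k\log_2\frac{en}{k}+1\right).
\]
It is also at most $n^2$, because no entry is read twice.

The returned point is a regular saddle point. Let $I$ and $J$ be the rows and columns in its support. These lines have been read, so the value $v$ is known. Every equilibrium is supported on $I$ and $J$. Hence the optimal $x$ are the distributions on $J$ with $Ax\le v\mathbf 1$, and the optimal $y$ are the distributions on $I$ with $A^Ty\ge v\mathbf 1$. Both descriptions use only entries that have been read.
\end{proof}

\subsection{Lower bound for randomized algorithms}\label{app:rand}
Fix an integer $B\ge8$ and a prime $P$ with $3B\le P\le6B$. Identify $\mathbb F_P$ with $\{0,\dots,P-1\}$. The points $1,\dots,3B$ are distinct modulo $P$. By Lagrange interpolation, there are integers $\lambda_{t,a}\in\{0,\dots,P-1\}$ such that every polynomial $f$ over $\mathbb F_P$ of degree less than $2B$ satisfies
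\begin{equation}\label{eq:lagrange}
f(t)\equiv\sum_{a=1}^{2B}\lambda_{t,a}f(B+a)\pmod P\qquad(t\in[B]).
\end{equation}

\paragraph{The network}
Each \emph{group} $t\in[B]$ contains the following agents, where $a\in[2B]$, $r\in\{0,1,2\}$ and $j\in\{0,\dots,P-1\}$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Agent & Number of actions & Weights & Budget & Level\\\hline
selector $t$ & $1$ & $s_t$ & $1$ & $0$\\
share $(t,a)$ & $1$ & $\ell_{t,a}$ & $\sigma_{t,a}\in[P]$ & $1$\\
digit $(t,r)$ & $P$ & $d_{t,r,0},\dots,d_{t,r,P-1}$ & $1$ & $4-r$\\
blocker $(t,j)$ & $1$ & $\kappa_{t,j}$ & $\beta_{t,j}\in\{1,2P\}$ & $5$\\\hline
\end{tabular}
\end{center}
We call the shares and blockers \emph{hidden} agents. Define real linear forms in the state by
\[
R_{t,2}=\sum_{a=1}^{2B}\lambda_{t,a}\sum_{t'=1}^B\ell_{t',a},\qquad
R_{t,r-1}=R_{t,r}-P^r\sum_{j=0}^{P-1}j\,d_{t,r,j}\quad(r=2,1).
\]
For a parameter $\varepsilon\in(0,1)$, define the \emph{nominal gains}
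\begin{align}
\text{selector }t:&\quad P+1-\textstyle\sum_j\kappa_{t,j},\label{eq:g1}\\
\text{share }(t,a):&\quad\varepsilon\left(s_t-\tfrac12\right),\label{eq:g2}\\
\text{action $j$ of digit }(t,r):&\quad\varepsilon^{4-r}\left(1+j\,\frac{R_{t,r}+1/2}{P^r}-\frac{j(j+1)}{2}\right),\label{eq:g3}\\
\text{blocker }(t,j):&\quad s_t+\varepsilon^5\left(d_{t,0,j}-\tfrac12\right).\label{eq:g4}
\end{align}
These are affine in the state $\xi$. Write them as $b+W_0\xi+F\xi$. Here $W_0$ collects the terms $-\kappa_{t,j}$ in \eqref{eq:g1} and $s_t$ in \eqref{eq:g4}, and $F$ collects the other linear terms. The matrix $W_0$ is skew-symmetric. The network uses this $b$ and
\[
W=W_0+F-F^T,
\]
so its true gains are the nominal gains minus $F^T\xi$. Neither $b$ nor $W$ depends on the budgets.

Given $t^\star\in[B]$ and the share budgets $\sigma$, let $f$ be the polynomial of degree less than $2B$ with $f(B+a)\equiv\sigma_{t^\star,a}$ for all $a\in[2B]$. Define the \emph{pointers} $j_t=f(t)$ for $t\in[B]$. The budgets are \emph{planted at $t^\star$} if
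\[
\beta_{t,j}=2P\quad\text{exactly when}\quad t\ne t^\star\text{ and }j=j_t.
\]

\begin{proposition}\label{prop:state}
There is $\varepsilon>0$, depending only on $B$, such that every choice of budgets planted at any $t^\star$ admits a strict state with the following properties. Its only active selector is $t^\star$, it has at most $12B$ active agents, and at most $9B$ of these are hidden.
\end{proposition}
\begin{proof}
Activate the selector, all shares and all blockers of group $t^\star$. In each other group $t$, activate the blocker $(t,j_t)$. The remaining selectors, shares and blockers are idle.

Now $R_{t,2}=\sum_a\lambda_{t,a}\sigma_{t^\star,a}$ is an integer in $[0,P^3)$. For each $t$ and $r$, let digit $(t,r)$ choose the coefficient of $P^r$ in the base-$P$ expansion of $R_{t,2}$. Then $R_{t,r}$ is the remainder of $R_{t,2}$ modulo $P^{r+1}$, and the chosen action is $\lfloor R_{t,r}/P^r\rfloor$. By \eqref{eq:lagrange}, digit $(t,0)$ chooses $j_t$.

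This state does not depend on $\varepsilon$. It has $2B+P+(B-1)\le9B$ active hidden agents and $6B+P\le12B$ active agents in total. We first check that it is strict for the nominal gains.
\begin{itemize}
\item Selector $t^\star$ has gain $1$, because its $P$ blockers have weight $1$. Every other selector has gain $P+1-2P<0$.
\item The shares of group $t^\star$ have gain $\varepsilon/2$. All other shares have gain $-\varepsilon/2$.
\item For digit $(t,r)$, put $\vartheta=(R_{t,r}+1/2)/P^r$, which is not an integer. The gain of action $j$ minus that of action $j-1$ is $\varepsilon^{4-r}(\vartheta-j)$. So the unique best action is $\lfloor\vartheta\rfloor=\lfloor R_{t,r}/P^r\rfloor$. Its gain is at least that of action $0$, which is $\varepsilon^{4-r}>0$.
\item The blockers of group $t^\star$ have gain at least $1-\varepsilon^5/2>0$. For $t\ne t^\star$, blocker $(t,j)$ has gain $\varepsilon^5/2$ if $j=j_t$, and $-\varepsilon^5/2$ otherwise.
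\end{itemize}
At each level $l\le4$, every required inequality thus has slack $\varepsilon^l$ times a positive number independent of $\varepsilon$.

It remains to account for the correction $-F^T\xi$. An entry $F_{\alpha\alpha'}$ is nonzero only if the level of $\alpha$ exceeds that of $\alpha'$. If $\alpha$ has level $l$, the entry is a fixed multiple of $\varepsilon^l$. Therefore the correction is zero for blockers and is $O(\varepsilon^{l+1})$ at each level $l\le4$. The state is strict for the true gains once $\varepsilon$ is small enough. There are finitely many pairs $(t^\star,\sigma)$, so one value of $\varepsilon$ serves them all.
\end{proof}

\paragraph{The input distributions}
Fix this $\varepsilon$ and let $n\ge1000B^2$. Give each of the $4B$ selectors and digits its own fixed slot. The actions, these slots and the last index in \eqref{eq:embed} together number
\[
(B+2B^2+4BP)+4B+1\le27B^2.
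\]
Add a \emph{pool} of $N$ further slots so that $A$ has order $n$. Then $N\ge0.97n$. For each hidden agent $\nu$, choose $\pi(\nu)$ uniformly from the pool, independently of everything else. Choose all share budgets independently and uniformly from $[P]$. We complete the input in two ways.
\begin{itemize}
\item Under $\mathcal D_t$, the budgets are planted at $t$.
\item Under $\mathcal D_0$, the pointers $j_1,\dots,j_B$ are uniform and independent of each other and of all other data. In every group $t$, we set $\beta_{t,j}=2P$ exactly when $j=j_t$.
\end{itemize}
The only random entries of $A$ are those pairing a pool slot with the action of a hidden agent $\nu$. A query to such an entry tests whether the slot is $\pi(\nu)$. If so, it also reveals $u_\nu$, and we say that $\nu$ is \emph{found}.

\begin{proposition}\label{prop:hard}
Let a deterministic algorithm make at most $Q$ queries on every input and output $\hat t\in[B]$. Then
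\[
\sum_{t=1}^B\Pr_{\mathcal D_t}[\hat t=t]\le1+\frac{2Q}{NB}.
\]
\end{proposition}
\begin{proof}
Call group $t$ \emph{exposed} if the algorithm finds the blocker $(t,j_t)$ or more than $B$ shares of group $t$.

We first compare $\mathcal D_t$ with $\mathcal D_0$. Under $\mathcal D_t$, the polynomial $f$ is uniform among those of degree less than $2B$. Its values at any $2B$ distinct points are therefore independent and uniform. In particular, the following data have the same joint law under $\mathcal D_t$ and $\mathcal D_0$: the map $\pi$, all $B$ pointers, and the share budgets outside group $t$. Condition on these data. Under both laws, any $B$ share budgets of group $t$ are still independent and uniform. The only other budget that differs between the two laws is that of $(t,j_t)$.

Consider a complete sequence of queries and answers in which $t$ is not exposed. Given the fixed data, either it is impossible under both laws, or it occurs exactly when at most $B$ specified shares of group $t$ have specified budgets. It therefore has the same probability under both laws. Summing over such sequences with output different from $t$ gives
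\[
\Pr_{\mathcal D_t}[\hat t=t]\le1-\Pr_{\mathcal D_0}[\hat t\ne t,\ t\text{ is not exposed}]
\le\Pr_{\mathcal D_0}[\hat t=t]+\Pr_{\mathcal D_0}[t\text{ is exposed}].
\]
The sum in the proposition is thus at most $1$ plus the expected number of exposed groups under $\mathcal D_0$.

Work under $\mathcal D_0$. Let $V_1$ and $V_2$ be the numbers of blockers and shares found. Each query tests $\pi(\nu)$ for at most one $\nu$. Applying Lemma~\ref{lem:search} to each $\pi(\nu)$ and summing gives
\[
\E(V_1+V_2)\le\frac{2Q}{N}.
\]
The run depends on $j_t$ only through the budgets of the blockers found in group $t$, and finding $(t,j)$ tests whether $j_t=j$. Applying Lemma~\ref{lem:search} to each $j_t$ shows that the expected number of groups in which $(t,j_t)$ is found is at most $2\E V_1/P\le\E V_1/B$. At most $V_2/B$ groups have more than $B$ shares found. Hence the expected number of exposed groups is at most $\E(V_1+V_2)/B\le2Q/(NB)$.
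\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rand}}]
Let $B=\lfloor\min\{k/25,\sqrt{n/1000}\}\rfloor$.

If $B<8$, then $\min\{k^2,n\}$ is bounded by an absolute constant. On the games \eqref{eq:simple}, an algorithm with $Q$ queries identifies a uniform $i^\star$ with probability at most $(Q+1)/n$. Thus $Q\ge2n/3-1\ge n/6$, which suffices.

Now let $B\ge8$. Draw $t^\star$ uniformly and draw $A$ from $\mathcal D_{t^\star}$. The state in Proposition~\ref{prop:state} does not depend on $\pi$. The probability that two of its active agents receive the same slot is at most
\[
\binom{9B}{2}\frac1N\le\frac{40.5B^2}{970B^2}<0.05.
\]
Outside this event, Lemma~\ref{lem:embed} shows that $A$ has a unique equilibrium. Each player uses at most $24B+1\le k$ lines, and $t^\star$ is the only selector in the support.

Run the algorithm, stopping it after $Q$ queries on inputs that violate the promise. Let $\hat t$ be the selector in the support of its output, or $1$ if there is no unique such selector. Then $\hat t=t^\star$ with probability at least $0.95\cdot\frac23>0.63$. Some fixing of the algorithm's random bits preserves this bound, so Proposition~\ref{prop:hard} gives
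\[
0.63B\le1+\frac{2Q}{NB}.
\]
Since $0.63B-1\ge B/2$ for $B\ge8$, we obtain $Q\ge NB^2/4=\Omega(n\min\{k^2,n\})$.
\end{proof}

\subsection{Lower bound for deterministic algorithms}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:det}}]
Assume that no entry is queried twice. Put $D=n^{1-1/k}/4$. A line becomes \emph{heavy} once more than $D$ of its entries have been queried, counting the current query. An adversary answers $1$ if the queried column is heavy. Otherwise it answers $-1$ if the queried row is heavy, and $0$ if neither is heavy. Every line thus receives at most $D$ answers equal to $0$.

Run the algorithm until it stops or is about to exceed $nD/4=n^{2-1/k}/16$ queries. If it has stopped, let $i_0$ be a row in the support of its output. Otherwise choose $i_0$ arbitrarily. At most $n/4$ rows and $n/4$ columns are heavy. So there are at least $n/2$ non-heavy rows other than $i_0$, and at least $n/2$ non-heavy columns.

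Draw $k$ of these rows independently and uniformly. The probability that some column has received the answer $0$ in all of them is at most $n(2D/n)^k=2^{-k}<1$. Hence there is a nonempty set $I$ of at most $k$ non-heavy rows, with $i_0\notin I$, such that no column has received the answer $0$ throughout $I$. In the same way, there is a nonempty set $J$ of at most $k$ non-heavy columns such that no row has received the answer $0$ throughout $J$.

All answers in the rows $I$ are nonnegative, and all answers in the columns $J$ are nonpositive. Complete the matrix by setting unqueried entries to $1$ on $I\times J^c$, to $-1$ on $I^c\times J$, and to $0$ elsewhere. The submatrix on $I\times J$ is zero.

Let $y$ be uniform on $I$ and $x$ uniform on $J$. Then $A^Ty$ is zero on $J$ and positive elsewhere, and $Ax$ is zero on $I$ and negative elsewhere. So $(x,y)$ is a regular saddle point, the game is $k$-sparse, and no equilibrium uses $i_0$. The completed game agrees with every answer given. On this game, the algorithm either outputs a wrong answer or makes more than $n^{2-1/k}/16$ queries.
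\end{proof}

\subsection{Regularized problems}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}}]
In (a), the saddle point is regular by strict convexity, so Theorem~\ref{thm:main} applies.

For (b), take the games of order $n+1$ from Section~\ref{app:rand}, with $B\ge8$ chosen as in the proof of Theorem~\ref{thm:rand}. In \eqref{eq:embed}, the matrix $K$ is then $n\times n$, and $c$ does not depend on the hidden data. Use $K$ as the unknown matrix, and set
\[
g(x)=h(x)=\frac\mu2\|x\|_2^2-c^Tx.
\]
Since $K$ is skew-symmetric, the optimality conditions show that $(\eta',\eta')$ with $\eta'\ge0$ is a saddle point whenever $(K-\mu I)\eta'+c$ is nonpositive and vanishes on the support of $\eta'$.

Suppose the active agents receive distinct slots, and take $U$ and $\eta$ from Lemma~\ref{lem:embed}. Define $\eta^\mu$ by $\eta^\mu_U=-(K_{UU}-\mu I)^{-1}c_U$ and $\eta^\mu=0$ outside $U$. By Lemma~\ref{lem:embed}(a), $\eta^\mu\to\eta$ as $\mu\to0$. For small $\mu>0$, the vector $\eta^\mu$ is therefore positive on $U$, and $(K-\mu I)\eta^\mu+c$ is zero on $U$ and negative elsewhere. There are finitely many instances, so one $\mu$ works for all of them.

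By strong convexity, $(\eta^\mu,\eta^\mu)$ is the unique saddle point. It uses at most $24B\le k$ rows and as many columns, and its support reveals $t^\star$. A query to $K$ is a query to $A$. Proposition~\ref{prop:hard} now gives $Q\ge NB^2/4$ exactly as in the proof of Theorem~\ref{thm:rand}.
\end{proof}

\end{document}
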